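\documentclass[authoryear,preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem,dsfont,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\bs}{\bb{s}}
\newcommand{\bx}{\bb{x}}
\newcommand{\by}{\bb{y}}
\newcommand{\bX}{\bb{X}}
\newcommand{\bS}{\bb{S}}
\newcommand{\bW}{\bb{W}}
\newcommand{\Sd}{\mathcal{S}_d}
\newcommand{\fh}{\hat{f}_{n,b}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\e}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}
\title{Dirichlet kernel density estimation under strong mixing:\\ a sharp boundary threshold and confidence bands on the closed simplex}
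\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For strongly mixing compositional data, the Dirichlet kernel density estimator is known to be asymptotically normal at each fixed interior point of the $d$-dimensional simplex. We extend this result to the boundary and determine when the resulting confidence intervals can be made simultaneous. Suppose that the density is positive, the mixing coefficients are $\OO(k^{-\nu})$, the pair densities are bounded in $L^p$, and the bandwidth is $b=n^{-\beta}$. The maximal standardized deviation over the closed simplex has a Gumbel limit if $d\beta<\min[1,\{(3-q)\nu-3\}/(\nu+1)]$, where $q=p/(p-1)$. This threshold is sharp. It comes from an interaction between dependence and the boundary, and it is stricter than the condition needed in the interior. When $\nu>4/(2-q)$, the limit holds if and only if $nb^d(\log n)^2/(\log\log n)^{d-1}\to\infty$. We also give a corrected band whose coverage of the closed simplex is asymptotically exact under the interior condition alone, in every dimension.
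\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Compositional data, such as market shares or chemical concentrations, take their values in a simplex. A kernel density estimator (KDE) with a symmetric kernel leaks mass across the faces and is biased there. Asymmetric kernels avoid this by letting the shape of the kernel depend on the estimation point. Standard examples are the beta and gamma kernels of \citet{Chen1999,Chen2000} and the Dirichlet kernel of \citet{AL1985}.

For independent and identically distributed (iid) data, \citet{OT2022} obtained the bias, variance and pointwise limit law of the Dirichlet KDE, and its uniform consistency on sets that increase to the simplex. \citet{BGKO2023} studied its minimax properties, and \citet{BDKLO2026} extended the pointwise theory to missing data. Uniform rates for beta kernels on expanding sets are given by \citet{HMP2022}.

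The closest work to the present one is that of \citet{DKO2025}, who treated strongly mixing data. They assume pair densities bounded in $L^p$ and a mixing rate $k^{-\nu}$ with $\nu>2(p-1)/(p-2)$. At a fixed interior point they expand the mean squared error (MSE). If also $\nu\geq(d+4)/2$, they obtain asymptotic normality and a plug-in confidence interval.

For symmetric kernels, more is known. Pointwise normality under strong mixing and minimal bandwidth conditions was proved by \citet{BMP1999}; see also \citet{ElM2011}. Gumbel limits for the maximal deviation go back to \citet{BR1973} and \citet{Ros1976}, and were extended to time series by \citet{Neu1998} and \citet{LW2010}. Related limit laws for smoothed histograms are due to \citet{Sta1983}. \citet{GKS2004} showed that isolated observations can govern a weighted maximal deviation. These results do not cover the Dirichlet KDE on the closed simplex, where the effective sample size falls from $nb^{d/2}$ in the interior to $nb^d$ at the vertices.

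The present paper first extends both theorems of \citet{DKO2025} to the closed simplex, without the condition $\nu\geq(d+4)/2$. Its main purpose is to pass from intervals to bands. Apart from the critical exponents, we determine all polynomial bandwidths and trimming levels for which a Gumbel limit is guaranteed. The answer involves a new exponent that depends on both $\nu$ and $p$. It is caused by clusters of observations at an intermediate distance from the boundary. For fast polynomial mixing, which includes iid data, we find a necessary and sufficient bandwidth condition. Finally, we correct the band so that it stays valid beyond these thresholds.

The proofs compare the sample with an iid sample, as \citet{Neu1998} did by coupling. Our comparison instead uses the Lindeberg method with telescoping over lags \citep{Rio1995}, the random sign argument of \citet[Section~1.5]{Rio2017}, and a variant of the smooth maximum and stability argument of \citet{CCK2013}. The Gaussian extreme value theorem that we need is due to \citet{QP2018}.

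Section~\ref{sec:def} fixes the notation and Section~\ref{sec:main} states the results. Section~\ref{sec:illu} works out the case of three-part compositions, and Section~\ref{sec:disc} discusses what remains open. The theorems are proved in Section~\ref{sec:proofs} from the lemmas of Section~\ref{sec:lemmas}.

\section{Definitions and notations}\label{sec:def}

Let $\Sd=\{\bs\in[0,1]^d:\|\bs\|_1\leq1\}$, and write $s_0=1-\|\bs\|_1$ for $\bs\in\Sd$. The observations $\bX_1,\bX_2,\ldots$ have a common density $f$ on $\Sd$. Stationarity is not required. Their strong mixing coefficient $\alpha(k)$ is the supremum of $|\PP(E\cap E')-\PP(E)\PP(E')|$ over $l\geq1$, $E\in\sigma(\bX_t:t\leq l)$ and $E'\in\sigma(\bX_t:t\geq l+k)$. With $0^0=1$, the Dirichlet KDE with bandwidth $b=b(n)\in(0,1)$ is
\[
\fh(\bs)=\frac1n\sum_{t=1}^n\kappa_{\bs,b}(\bX_t),\qquad
\kappa_{\bs,b}(\bx)=\Gamma(1/b+d+1)\prod_{i=0}^d\frac{x_i^{s_i/b}}{\Gamma(s_i/b+1)}.
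\]
Define
\[
A_b(\bs)=\int_{\Sd}\kappa_{\bs,b}^2=\frac{\Gamma^2(1/b+d+1)}{\Gamma(2/b+d+1)}\prod_{i=0}^d\frac{\Gamma(2s_i/b+1)}{\Gamma^2(s_i/b+1)},\qquad
v(\bs)=b^{d/2}\prod_{i=0}^d(s_i+b)^{1/2}.
\]
By Lemma~\ref{lem:kernel}, $A_b$ is of order $1/v$. Thus $v(\bs)$ is the effective volume of the kernel. Its order ranges from $b^d$ at the vertices to $b^{d/2}$ in the interior.

When $f>0$, the standardized deviation and its maximum are
\[
T_n(\bs)=\frac{\fh(\bs)-\EE\fh(\bs)}{\{A_b(\bs)f(\bs)/n\}^{1/2}},\qquad
M_n(\theta)=\sup\{|T_n(\bs)|:\bs\in\Sd,\ v(\bs)\geq n^{-\theta}\}.
\]
The exponent $\theta$ specifies how much of the boundary is trimmed, and $M_n(\infty)$ is the supremum over all of $\Sd$. The critical values are
\[
u_b(z)=a_b+\frac{z+\log(c_d\,a_b^{d-1})}{a_b},\qquad a_b=\{d\log(1/b)\}^{1/2},\qquad c_d=\frac{2^{1/2-d}}{\Gamma\{(d+1)/2\}}.
\]

Positive constants $C,c$, and those implied by $\OO$, $\ll$ and $\asymp$, may depend on $d$, on the law of the sequence and on fixed exponents. They never depend on $n$ or $\bs$. Here $x\ll y$ means $x\leq Cy$, and $x\asymp y$ means $x\ll y\ll x$. Norms of functions refer to Lebesgue measure, and $|\cdot|$ denotes the volume or cardinality of a set.

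\section{Convergence properties}\label{sec:main}

The results draw on the following assumptions.
\begin{enumerate}[label=A\arabic*]\setlength\itemsep{0em}
\item\label{A1} $f$ is of class $C^2$ on $\Sd$.
\item\label{A2} For some $p\in(2,\infty]$, the pairs $(\bX_l,\bX_t)$, $l\neq t$, have densities that are uniformly bounded in $L^p$. The conjugate exponent of $p$ is denoted by $q\in[1,2)$.
\item\label{A3} $\alpha(k)\ll k^{-\nu}$ for some $\nu>\nu_\star=2/(2-q)$.
\item\label{A4} $f$ is Lipschitz on $\Sd$.
\item\label{A5} $f>0$ on $\Sd$.
\item\label{A6} $b=n^{-\beta+\oo(1)}$ for some $\beta\in(0,2/d)$.
\end{enumerate}
Set
\begin{equation}\label{eq:exponents}
\chi=\frac{\nu-1}{\nu q},\qquad\theta_\star=\frac{\nu-1}{\nu+1},\qquad\gamma_\star=\frac{(3-q)\nu-3}{\nu+1}=\Big(3-\frac1\chi\Big)\theta_\star.
\end{equation}

\begin{remark}
Since $\nu_\star=2(p-1)/(p-2)$, Assumptions~\ref{A1}--\ref{A4} are those of \citet{DKO2025}, with $p=\infty$ also allowed. Assumption~\ref{A3} gives $1/2<\chi<1$, and hence $\theta_\star<\gamma_\star<2\theta_\star$. Assumptions~\ref{A5} and~\ref{A6} are needed only for the simultaneous results.
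\end{remark}

We begin with the pointwise theory on the closed simplex.

\begin{theorem}[MSE and asymptotic normality up to the boundary]\label{thm:point}
Suppose that \ref{A2}--\ref{A4} hold and $b\to0$. Uniformly in $\bs\in\Sd$,
\[
\Var\{\fh(\bs)\}=n^{-1}A_b(\bs)\big\{f(\bs)+\OO(b^{1/2}+b^{d(\chi-1/2)})\big\}.
\]
Under \ref{A1}, the MSE equals this variance plus $b^2B^2(\bs)+\oo(b^2)$, where
\[
B(\bs)=\sum_{i=1}^d\{1-(d+1)s_i\}\partial_if(\bs)+\frac12\sum_{i,j=1}^ds_i(\ind_{\{i=j\}}-s_j)\partial_{ij}f(\bs).
\]
If $\bs_n\to\bs$ in $\Sd$ and $nv(\bs_n)\to\infty$, then
\[
\{n/A_b(\bs_n)\}^{1/2}\{\fh(\bs_n)-\EE\fh(\bs_n)\}\xrightarrow{\mathrm{law}}\mathcal{N}(0,f(\bs)).
\]
If also $nb\,v(\bs_n)\to0$, the expectation may be replaced by $f(\bs_n)$.
\end{theorem}

At a fixed interior point, Stirling's formula gives $A_b(\bs)\sim(4\pi b)^{-d/2}\prod_{i=0}^ds_i^{-1/2}$. Theorem~\ref{thm:point} therefore contains Theorems~1 and~2 of \citet{DKO2025}. The next two theorems are the main results.

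\begin{theorem}[Maximal deviation]\label{thm:gumbel}
Suppose that \ref{A2}--\ref{A6} hold, and let $\theta\in(d\beta/2,\infty]$. Assume that
\[
\text{\rm(i)}\ \ \theta<\theta_\star,\qquad\text{or}\qquad\text{\rm(ii)}\ \ d\beta<\gamma_\star\ \text{ and }\ \min(\theta,d\beta)<1.
\]
Then
\begin{equation}\label{eq:G}
\PP\{M_n(\theta)\leq u_b(z)\}\to\exp(-e^{-z})\qquad\text{for all }z\in\R.
\end{equation}
In particular, \eqref{eq:G} holds on the whole closed simplex if $d\beta<\min(1,\gamma_\star)$.
\end{theorem}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $p\in(2,\infty]$, $\nu>\nu_\star$, $\beta\in(0,2/d)$ and $\theta\in(d\beta/2,\infty]$.
\begin{enumerate}[label={\rm(\alph*)}]\setlength\itemsep{0em}
\item Let $\theta>\theta_\star$, $d\beta>\gamma_\star$ and $b=n^{-\beta}$. There is a strictly stationary sequence with uniform marginal law that satisfies \ref{A1}--\ref{A5} and for which $\PP\{M_n(\theta)>n^c\}\to1$ for some $c>0$.
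\item If $\min(\theta,d\beta)>1$, the same divergence occurs whenever \ref{A2}--\ref{A6} hold.
\end{enumerate}
\end{theorem}

\begin{remark}
The transition at $\gamma_\star$ is abrupt. Suppose that $\gamma_\star<1$. If $d\beta<\gamma_\star$, no trimming is needed. If $\gamma_\star<d\beta<2\theta_\star$, it is not enough to remove small neighborhoods of the vertices: one must trim up to the volume $n^{-\theta_\star}$, which exceeds $b^d$ by a power of $n$. Only when $d\beta>2\theta_\star$ does every trimming level fail.
\end{remark}

We have $\gamma_\star>1$ exactly when $\nu>2\nu_\star$. In that case the threshold can be located precisely.

\begin{theorem}[Exact bandwidth condition]\label{thm:exact}
Suppose that \ref{A2}--\ref{A6} hold with $\nu>2\nu_\star$. Then \eqref{eq:G} holds with $\theta=\infty$ if and only if
\[
\Lambda_n=\frac{nb^d(\log n)^2}{(\log\log n)^{d-1}}\to\infty.
\]
\end{theorem}

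The last result gives bands for $f$. Part (b) shows that one additive term removes the obstruction at the boundary.

\begin{theorem}[Plug-in confidence bands]\label{thm:band}
Suppose that \ref{A2}--\ref{A6} hold. Assume either that $\beta>2/(d+2)$, or that \ref{A1} holds and $\beta>2/(d+4)$. Fix $z\in\R$ and put $R_n(\bs)=u_b(z)\{A_b(\bs)\fh(\bs)/n\}^{1/2}$.
\begin{enumerate}[label={\rm(\alph*)}]\setlength\itemsep{0em}
\item Under the conditions of Theorem~\ref{thm:gumbel},
\[
\PP\big\{|\fh(\bs)-f(\bs)|\leq R_n(\bs)\text{ whenever }v(\bs)\geq n^{-\theta}\big\}\to\exp(-e^{-z}).
\]
For the sequence in Theorem~\ref{thm:sharp}(a), this probability tends to $0$.
\item If $1/(\nu+1)<\omega<1/2-d\beta/4$, then
\[
\PP\big\{|\fh(\bs)-f(\bs)|\leq R_n(\bs)+n^{\omega-1}A_b(\bs)\text{ for all }\bs\in\Sd\big\}\to\exp(-e^{-z}).
\]
\end{enumerate}
\end{theorem}

An admissible $\omega$ exists exactly when $d\beta<2\theta_\star$, and the added term is then negligible at interior points. Under \ref{A1}, admissible $\beta$ and $\omega$ exist as soon as $\nu>(d+2)/2$. This is weaker than the condition $\nu\geq(d+4)/2$ previously imposed for a single interval.

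\section{Illustration for three-part compositions}\label{sec:illu}

Take $d=2$, as in the market-share application of \citet{DKO2025}. Let $f$ be positive and of class $C^2$, and let the pair densities be bounded. Then $c_2=(2\pi)^{-1/2}$, $\nu_\star=2$ and $\gamma_\star=(2\nu-3)/(\nu+1)$, and the bias is negligible for $\beta>1/3$.

If $\nu>11/4$, some $\beta>1/3$ makes the band $\fh\pm R_n$ valid on the whole triangle. If $2<\nu<11/4$, its coverage can tend to zero for each $\beta\in(1/3,1)$. The corrected band is available for all $\nu>2$.

For $\nu=3$, the uncorrected band is valid for $1/3<\beta<3/8$, and the corrected band for $1/3<\beta<1/2$. At $\beta=2/5$, Theorem~\ref{thm:point} gives asymptotic normality along every convergent sequence of points, vertices included. The uncorrected band can still fail, because of clusters of about $n^{1/4}$ observations at distance about $n^{-1/10}$ from a vertex. Any $\omega\in(1/4,3/10)$ restores the nominal coverage.

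\section{Discussion}\label{sec:disc}

The exponent $\gamma_\star$ can be understood as follows. The mixing rate permits a cluster of about $n^{1/(\nu+1)}$ observations. Such a cluster is visible in a cell of volume $v$ when $v<n^{-\theta_\star}$. Assumption~\ref{A2} forces the location of the cluster to be spread over many cells. Up to logarithms, the simplex has only $v/b^d$ cells of volume $v$, and there are enough of them when $d\beta>\gamma_\star$.

\citet{DKO2025} suggested that $nb^{d/2}/\log n\to\infty$ might give uniform consistency, either on $\Sd$ or on increasing compact sets. The first alternative is false. The proof of Theorem~\ref{thm:sharp}(b) shows that $\sup_{\Sd}\fh\to\infty$ in probability when $1/d<\beta<2/d$, even for iid data.

Some cases remain open. Apart from Theorem~\ref{thm:exact}, we do not treat equality in the conditions of Theorem~\ref{thm:gumbel}. Theorems~\ref{thm:gumbel}--\ref{thm:band} do not cover densities that vanish on a face, or data-driven bandwidths. Convergence to a Gumbel law is usually slow, so a bootstrap calibration of the corrected band would also be useful.

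\section{Proofs}\label{sec:proofs}

Throughout, $n$ is large. Put $V=b^{d/2}$, $\rho^2(\bs,\bx)=\sum_{i=0}^d(\sqrt{s_i}-\sqrt{x_i})^2$, and
\[
Y_{\bs}=\frac{\kappa_{\bs,b}}{\kappa_{\bs,b}(\bs)},\qquad\bar Y_{\bs}=e^{-\rho^2(\bs,\cdot)/(2b)},\qquad\zeta_{\bs}=\frac{\kappa_{\bs,b}}{\{nA_b(\bs)f(\bs)\}^{1/2}}.
\]
Under \ref{A4}--\ref{A5}, Lemma~\ref{lem:kernel} gives $\zeta_{\bs}\asymp\{nv(\bs)\}^{-1/2}Y_{\bs}$. An \emph{$\eta$-net} is a maximal subset of $\Sd$ whose points are at mutual $\rho$-distance at least $\eta\sqrt b$.

Let $\bX_1^*,\bX_2^*,\ldots$ be iid with density $f$ and independent of the data. For a finite family of bounded functions $g=(g_j)_{j\in J}$, write
\[
\bS=(S_j)_{j\in J}=\sum_{t=1}^n\{g(\bX_t)-\EE g(\bX_t)\}.
\]
A star, as in $\bS^*$ or $T_n^*$, marks a statistic computed from the iid sample. The choice $g_{\bs}=\zeta_{\bs}$ gives $S_{\bs}=T_n(\bs)$.

\subsection{Proof of Theorem~\ref{thm:point}}

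Take the single function $g=\kappa_{\bs,b}/\{nA_b(\bs)\}^{1/2}$. By Lemma~\ref{lem:kernel}, its maximum is $K\asymp\{nv(\bs)\}^{-1/2}$, and $\|g\|_1\ll Kv(\bs)$. For each $\phi$ with a Lipschitz derivative, Lemma~\ref{lem:sum} gives
\begin{equation}\label{eq:single}
|\EE\phi(S)-\EE\phi(S^*)|\ll v(\bs)^{2\chi-1}\ll b^{d(\chi-1/2)}.
\end{equation}
Since $\kappa_{\bs,b}^2=A_b(\bs)\kappa_{\bs,b/2}$, Lemma~\ref{lem:kernel} also gives
\begin{equation}\label{eq:iidvar}
\Var(S^*)=\int\kappa_{\bs,b/2}f+\OO\{v(\bs)\}=f(\bs)+\OO(b^{1/2}).
\end{equation}
Taking $\phi(y)=y^2$ yields the variance formula. The bias does not depend on the dependence structure, and it equals $bB(\bs)+\oo(b)$ uniformly under \ref{A1} \citep[Theorem~1]{OT2022}.

Along $\bs_n$ we have $K\to0$, so $S^*$ converges in law to $\mathcal{N}(0,f(\bs))$ by Lindeberg's theorem. Applying \eqref{eq:single} to sines and cosines transfers this limit to $S$. The last assertion holds because the bias is $\OO(b^{1/2})$. \qed

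\subsection{Proof of Theorem~\ref{thm:gumbel}}

In both cases $d\beta/2<\theta_\star$ and $\min(\theta,d\beta)<1$. Fix $\delta>0$, sufficiently small in terms of $d,p,\nu,\beta,\theta$, and put
\[
\e=\delta/(8d+4),\qquad\lambda=n^\e,\qquad e_n=n^{-\e/2},\qquad w_0=n^{-\theta_\star+\delta}.
\]
Then $\max(w_0,n^{-\theta})\leq Vn^{-\delta}$, and $w_0\leq n^{-\theta}/2$ in case (i). Let $G$ be an $n^{-2\e}$-net, and call $G_0=\{\bs\in G:v(\bs)\geq Vn^{-\delta}\}$ its \emph{core}. For $\delta<\beta/4$, all $d+1$ coordinates of a core point are at least $b^{1/2}$. By Lemma~\ref{lem:kernel}(c),
\begin{equation}\label{eq:count}
|G|\leq n^C,\qquad|G\setminus G_0|\leq n^{2d\e+\oo(1)}Vn^{-\delta}b^{-d}\leq V^{-1}n^{-2\delta/3}.
\end{equation}

For $\by\in\R^J$ with $|J|\leq n^C$, let $F_u(\by)$ be the function $F$ of Lemma~\ref{lem:max} evaluated at $(\by,-\by)$. Since $\lambda e_n=n^{\e/2}$,
\begin{equation}\label{eq:sandwich}
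\ind_{\{\|\by\|_\infty\leq u-e_n\}}-n^{-1}\leq F_u(\by)\leq\ind_{\{\|\by\|_\infty\leq u+e_n\}}+n^{-1}.
\end{equation}
The limits below are continuous in $z$. They are therefore unchanged when the level $u_b(z)$ is moved by $\OO(n^{-c})$.

\medskip\noindent\emph{Step 1: comparison at volumes above $w_0$.}
Let $w\in[w_0,V]$, and let $J\subseteq G$ satisfy $v\leq wn^{2\delta}$ on $J$. Suppose that $0\leq g_{\bs}\ll[n\max\{v(\bs),w\}]^{-1/2}Y_{\bs}$ for $\bs\in J$. We claim that, for all $u$,
\begin{equation}\label{eq:transfer}
\PP(\|\bS^*\|_\infty\leq u-2e_n)-Cn^{-\delta/2}\leq\PP(\|\bS\|_\infty\leq u)\leq\PP(\|\bS^*\|_\infty\leq u+2e_n)+Cn^{-\delta/2}.
\end{equation}
Apply Lemma~\ref{lem:max}(a) to $(g,-g)$ with $m=\lceil(n^\delta/w)^{1/(\nu-1)}\rceil$. By Lemma~\ref{lem:kernel}, we may take $K=Cn^{2d\e}(nw)^{-1/2}$, and $\|g_{\bs}\|_q^2\ll n^{-1}(wn^{2\delta})^{2/q-1}$. The hypothesis of Lemma~\ref{lem:max} holds because
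\[
\lambda(m+1)K\ll n^{(2d+1)\e+\delta/(\nu-1)-1/2}\,w_0^{-1/(2\theta_\star)}=n^{-\delta/4}.
\]
Hence
\[
|\EE F_u(\bS)-\EE F_u(\bS^*)|\ll n^{2\e+3\delta}\,w^{2/q-1-1/(\nu-1)}+n^{(4d+2)\e-\delta}.
\]
The exponent of $w$ is positive by \ref{A3}, and $w\leq V$. For small $\delta$ the right-hand side is thus $\OO(n^{-\delta/2})$, and \eqref{eq:sandwich} gives \eqref{eq:transfer}.

\medskip\noindent\emph{Step 2: a Gaussian maximum.}
Let $\xi$ be the field of Lemma~\ref{lem:QP}, and set $N'_{\bs}=\xi(\sqrt{s_0/b},\ldots,\sqrt{s_d/b})$. We show that
\begin{equation}\label{eq:gaussmax}
\PP\Big\{\max_{\bs\in G_0}|N'_{\bs}|\leq u_b(z)\Big\}\to\exp(-e^{-z}).
\end{equation}
Every point of the sphere of radius $b^{-1/2}$ is within $n^{-2\e}$ of a point $(\pm\sqrt{s_i/b})_{0\leq i\leq d}$ with $\bs\in G$. On the ball of that radius, $\sup\|\nabla\xi\|_2=\OO_{\PP}(\sqrt{\log n})$, by stationarity, the Borell--TIS inequality on unit cubes and a union bound. So Lemma~\ref{lem:QP} remains true for the maximum over these points.

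The points with $\bs\notin G_0$ can be discarded, by \eqref{eq:count} and the bound $\PP\{|\xi(\by)|>a_b-2\}\leq Vn^{\oo(1)}$. What remains consists of $2^{d+1}$ reflected copies of the core. The field has the same law on each copy, and covariances between different copies are at most $\exp(-4b^{-1/2})$. By Lemma~\ref{lem:max}(c) and \eqref{eq:sandwich}, the limit is unchanged if the copies are made independent. Taking the $2^{d+1}$th root gives \eqref{eq:gaussmax}.

\medskip\noindent\emph{Step 3: the core.}
Take $g_{\bs}=\zeta_{\bs}$ for $\bs\in G_0$. Then $n\|g_{\bs}\|_3^3\ll\{nv(\bs)\}^{-1/2}\leq n^{-1/(\nu+1)}$. Lemma~\ref{lem:max}(b), (c) and Lemma~\ref{lem:cov} give
\[
\sup_u|\EE F_u(\bS^*)-\EE F_u(\bb{N}')|\ll\lambda^3\{n^{-1/(\nu+1)}+n^{-1/2}(\log n)^{3/2}\}+\lambda^2b^{1/5}\to0.
\]
Combining this with \eqref{eq:sandwich}, \eqref{eq:gaussmax} and \eqref{eq:transfer} for $w=Vn^{-\delta}$, we obtain
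\begin{equation}\label{eq:core}
\PP\Big\{\max_{G_0}|T_n|\leq u_b(z)\Big\}\to\exp(-e^{-z}).
\end{equation}

\medskip\noindent\emph{Step 4: the boundary layers.}
By \eqref{eq:iidvar} and Bernstein's inequality,
\[
\PP\{|T_n^*(\bs)|>y\}\leq2e^{-I_{\bs}(y)},\qquad I_{\bs}(y)=\frac{y^2}{2+Cb^{1/2}+Cy\{nv(\bs)\}^{-1/2}}.
\]
Let $\phi(y)=(|y|-a_b+3)_+^2$. The function $I_{\bs}$ is superadditive, since $I_{\bs}(y)/y$ increases. Integrating the tail bound therefore gives
\begin{equation}\label{eq:bernstein}
\EE\phi\{T_n^*(\bs)\}\ll e^{-I_{\bs}(a_b-3)}\qquad\text{if }nv(\bs)\geq1.
\end{equation}
Let $G_1=\{\bs\in G\setminus G_0:v(\bs)\geq n^{-\theta}/2\}$. On $G_1$ we have $nv\geq n^c$, because $v\gg b^d$ and $\min(\theta,d\beta)<1$. So the bound in \eqref{eq:bernstein} is at most $Vn^{\oo(1)}$ there. By Markov's inequality and \eqref{eq:count},
\begin{equation}\label{eq:iidlayer}
\PP\Big(\max_{G_1}|T_n^*|>a_b-2\Big)\leq\sum_{\bs\in G_1}\EE\phi\{T_n^*(\bs)\}\leq n^{-\delta/2}.
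\end{equation}

Split $G_1$ into the layers $J_w=\{\bs\in G_1:w\leq v(\bs)<2w\}$, where $w=2^kw_0$ and $k\in\mathbb{Z}$. Only $\OO(\log n)$ layers are nonempty. If $w\geq w_0$, then \eqref{eq:transfer} and \eqref{eq:iidlayer} give $\PP(\max_{J_w}|T_n|>a_b-1)\ll n^{-\delta/2}$.

Layers with $w<w_0$ occur only in case (ii). For them we use Lemma~\ref{lem:sum}. Suppose that $0\leq g_{\bs}\ll(nw)^{-1/2}\bar Y_{\bs}$ on $J_w$. By Lemma~\ref{lem:kernel}, we may take $K=Cn^{2d\e}(nw)^{-1/2}$, and
\[
\|g_{\bs}\|_1\ll w(nw)^{-1/2},\qquad|J_w|\leq n^{2d\e+\oo(1)}wb^{-d}.
\]
It follows that
\begin{equation}\label{eq:layer}
\sum_{\bs\in J_w}|\EE\phi(S_{\bs})-\EE\phi(S_{\bs}^*)|\leq n^{4d\e+\oo(1)}\,w^{3\chi-1}b^{-d\chi}.
\end{equation}
This estimate holds for a layer of any $n^{-2\e}$-net with $\e\geq0$, and for any $\phi$ whose derivative is $2$-Lipschitz.

For $w<w_0$, \eqref{eq:exponents} shows that the right-hand side of \eqref{eq:layer} is at most $n^{-\chi(\gamma_\star-d\beta)+3\delta}\leq n^{-c}$. Taking $g_{\bs}=\zeta_{\bs}$ and using \eqref{eq:iidlayer}, we get
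\[
\PP\Big(\max_{J_w}|T_n|>a_b-2\Big)\leq\sum_{\bs\in J_w}\EE\phi\{T_n(\bs)\}\leq n^{-\delta/2}+n^{-c}.
\]
Summing over all layers gives $\PP(\max_{G_1}|T_n|>a_b-1)\to0$.

\medskip\noindent\emph{Step 5: conclusion.}
By Lemma~\ref{lem:grid}, with probability tending to one,
\[
\max_{G_0}|T_n|\leq M_n(\theta)\leq(1+Cn^{-\e})\max_{G_0\cup G_1}|T_n|+n^{-1}.
\]
Since $u_b(z)-a_b\to0$, Step 4 and \eqref{eq:core} prove \eqref{eq:G}. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

\noindent\emph{Proof of (a).}
The inequality $(3\vartheta-d\beta)/q<(1+\vartheta)/2$ holds at $\vartheta=\theta_\star$, where it reads $d\beta>\gamma_\star$. It also holds at $\vartheta=d\beta/2<1$. Hence it holds for some $\vartheta$ with
\[
\max(\theta_\star,d\beta/2)<\vartheta<\min(1,\theta,d\beta).
\]
As $(1-\vartheta)/2<1/(\nu+1)$, we can choose $\mu>(1-\vartheta)/2$ and $\iota>0$ such that
\begin{equation}\label{eq:param}
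\mu(\nu+1)+\iota<1,\qquad\mu+\iota+(3\vartheta-d\beta)/q<1.
\end{equation}
For $k\geq k_0$, put
\[
n_k=2^k,\quad m_k=\lceil n_k^\mu\rceil,\quad\pi_k=n_k^{\iota-1},\quad r_k=n_k^{\beta-2\vartheta/d},\quad U_k=[r_k,2r_k]^d.
\]
Cut $U_k$ into $N_k=\lceil(r_kn_k^\beta)^{1/2}\rceil^d\asymp n_k^{d\beta-\vartheta}$ congruent cubes. Their side is of order $(r_kn_k^{-\beta})^{1/2}$ and their volume is $v_k\asymp n_k^{-\vartheta}$. Note that $|U_k|=N_kv_k\geq(N_kv_k^2)^{1/q}$. For large $k_0$ we have $U_k\subset\Sd$ and, by \eqref{eq:param},
\begin{equation}\label{eq:series}
\sum_k\pi_km_k^{\nu+1}<\infty,\qquad\sum_k\pi_km_k\leq\sum_k\frac{\pi_km_k}{|U_k|}\leq\sum_k\frac{\pi_km_k}{(N_kv_k^2)^{1/q}}\leq\frac12.
\end{equation}

\emph{Construction.} Independently for each $l\in\mathbb{Z}$, give the time $l$ type $k$ with probability $\pi_k$, and no type with the remaining probability. A time $l$ of type $k$ receives one of the $N_k$ cubes of $U_k$ uniformly at random. It \emph{covers} the times $l,\ldots,l+m_k-1$. By \eqref{eq:series}, each $t$ is almost surely covered finitely often. The \emph{owner} of a covered time is the covering time of largest type, the latest one in case of a tie.

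Let $w_k\leq\pi_km_k$ be the probability that $t$ has an owner of type $k$. By \eqref{eq:series},
\[
f_0=\frac{d!-\sum_kw_k\ind_{U_k}/|U_k|}{1-\sum_kw_k}
\]
is a bounded density on $\Sd$. Using an independent random variable for each $t$, draw $\bX_t$ uniformly from the cube of its owner, or from $f_0$ if $t$ is not covered. The sequence is strictly stationary, with marginal density $f\equiv d!$.

\emph{Assumption~\ref{A3}.} Rebuild $(\bX_t)_{t\geq j}$ after erasing the types of all times $l\leq0$. The result is independent of $(\bX_t)_{t\leq0}$. It differs from $(\bX_t)_{t\geq j}$ only if some $l\leq0$ covers $j$. Hence $\alpha(j)\leq2\sum_{k:m_k>j}\pi_km_k\ll j^{-\nu}$ by \eqref{eq:series}.

\emph{Assumption~\ref{A2}.} Fix $t\neq t'$ and condition on the types. The probability that $t$ and $t'$ have distinct owners, of types $k$ and $k'$, is at most $\pi_km_k\pi_{k'}m_{k'}$. So the configurations without a common owner contribute at most $h(\bx)h(\bx')$ to the pair density, where $h=f_0+\sum_k\pi_km_k\ind_{U_k}/|U_k|$ is bounded.

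A common owner of type $k$ has probability at most $\pi_km_k$. The conditional density is then $(N_kv_k^2)^{-1}\sum_Q\ind_{Q\times Q}$, where $Q$ runs over the cubes of $U_k$. Its $L^p$ norm is $(N_kv_k^2)^{-1/q}$. Thus \ref{A2} follows from \eqref{eq:series}.

\emph{Divergence.} Let $n_k\leq n<2n_k$. On $U_k$ we have $v\asymp n^{-\vartheta}$, so $M_n(\theta)\geq\sup_{U_k}|T_n|$. Let $l$ be the first positive time of type $k$. Let $E$ be the event that $l+m_k\leq n$ and that $l$ owns all the times it covers.

Since $n\pi_k\to\infty$, we have $\PP(l+m_k\leq n)\to1$. Given $l$, any other time has type $k'$ with probability at most $2\pi_{k'}$. The probability that another time of type at least $k$ covers part of $[l,l+m_k)$ is therefore at most $4\sum_{k'\geq k}\pi_{k'}m_{k'}\to0$. Hence $\PP(E)\to1$.

Fix $R\geq2$ and make $R$ copies of the sample. On $E$, redraw the cube of $l$ and the $m_k$ observations in it, independently for each copy, and leave everything else unchanged. As $E$ and $l$ depend only on the types, each copy has the law of the original sample. Let $Q_a$ be the cube in copy $a$, and $\bs_a$ its center. For $\bs=\bs_a$ and $\bx\in Q_a$,
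\[
-b\log Y_{\bs}(\bx)=\sum_{i=0}^ds_i\log\frac{s_i}{x_i}\leq\sum_{i=0}^d\frac{(s_i-x_i)^2}{x_i}\ll b,
\]
so $Y_{\bs_a}\geq c$ on $Q_a$. Only $\OO(\log^dn)$ of the $N_k$ cubes come within $\rho$-distance $\sqrt b\log n$ of $\bs_a$. With probability tending to one, we thus have $Y_{\bs_a}\leq\exp(-\log^2n)$ on $Q_{a'}$ for all $a\neq a'$. On that event,
\[
T_n^{(a)}(\bs_a)-T_n^{(a')}(\bs_a)\gg n^{\mu-(1-\vartheta)/2}\qquad\text{for all }a\neq a'.
\]
If $0<c<\mu-(1-\vartheta)/2$, at most one copy can then satisfy $\sup_{U_k}|T_n|\leq n^c$. Hence $\limsup_n\PP(\sup_{U_k}|T_n|\leq n^c)\leq1/R$. Letting $R\to\infty$ proves (a).

\medskip\noindent\emph{Proof of (b).}
The number of observations in a Borel set $U\subseteq\Sd$ has mean of order $n|U|$. Its variance is $\OO(n|U|)$, by Lemma~\ref{lem:sum} with $g=\ind_U$ and $\phi(y)=y^2$. The second moment inequality gives
\begin{equation}\label{eq:hit}
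\PP(\bX_t\in U\text{ for some }t\leq n)\geq\{1+C/(n|U|)\}^{-1}.
\end{equation}
Moreover, $Y_{\bs}(\bs)=1$ and $\EE Y_{\bs}(\bX_1)\ll v(\bs)$. Hence, for $t\leq n$,
\begin{equation}\label{eq:spike}
T_n(\bX_t)\gg\{nv(\bX_t)\}^{-1/2}\qquad\text{whenever }nv(\bX_t)\leq c.
\end{equation}
Choose $\vartheta$ with $1<\vartheta<\min\{\theta,(1+d\beta)/2\}$, and let $U=[r,2r]^d$ with $r=n^{-2\vartheta/d}/b$. Then $r\to0$, $r/b\to\infty$, $v\asymp n^{-\vartheta}$ on $U$, and $n|U|=n^{1+d\beta-2\vartheta+\oo(1)}\to\infty$. Now \eqref{eq:hit} and \eqref{eq:spike} prove (b). At an observation in $U$ we also have $\fh(\bX_t)\gg n^{\vartheta-1}$, as claimed in Section~\ref{sec:disc}. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Since $\gamma_\star>1$, Theorems~\ref{thm:gumbel} and~\ref{thm:sharp}(b) settle the case $\beta\neq1/d$. Assume that $nb^d=n^{\oo(1)}$, and put $L_n=(\log\log n)^{d-1}$.

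\medskip\noindent\emph{Necessity.}
Suppose that $\Lambda_n$ is bounded along a subsequence, and work along it. For a small constant $c_0>0$, let
\[
R=\Big(\frac{c_0}{nb^d\log n}\Big)^2,\qquad U=\Big\{\bx\in[b,\infty)^d:\prod_{i=1}^d(x_i/b)\leq R\Big\}.
\]
Then $\log n\leq R\leq n^{\oo(1)}$, so $U\subset\Sd$. On $U$ we have $nv\ll nb^dR^{1/2}=c_0/\log n$. Also
\[
n|U|=nb^d\int_0^{\log R}\frac{e^yy^{d-1}}{(d-1)!}\,\rd y\gg nb^dRL_n=\frac{c_0^2}{\Lambda_n}.
\]
For small $c_0$, \eqref{eq:hit} and \eqref{eq:spike} show that $\PP\{M_n(\infty)\geq2a_b\}$ stays bounded away from zero. This contradicts \eqref{eq:G}.

\medskip\noindent\emph{Sufficiency.}
Suppose that $\Lambda_n\to\infty$, and write $\mu_{\bs}=nv(\bs)$. We treat three regions, choosing first a small $c_0>0$ and then a small $c_1>0$.

\emph{The region $\mu_{\bs}\leq c_0\log n$.} Take a $1$-net. Let $J$ consist of its points within $\rho$-distance $\sqrt b$ of the region, and put $g_{\bs}=\mu_{\bs}^{-1/2}\bar Y_{\bs}$ for $\bs\in J$. If $\rho(\bx,\bs)\leq\sqrt b$, Lemma~\ref{lem:kernel} gives $v(\bx)\asymp v(\bs)$ and $Y_{\bx}\leq e\bar Y_{\bs}$. Hence
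\[
|T_n(\bx)|\ll\sum_{t=1}^n\{g_{\bs}(\bX_t)+\EE g_{\bs}(\bX_t)\}\ll|S_{\bs}|+\mu_{\bs}^{1/2}.
\]
For small constants $c_0$ and $c_2$, it follows that $|T_n|\leq a_b/2$ on the region whenever $\max_J|S_{\bs}|\leq2c_2a_b$.

Let $\phi_0(y)=(|y|-c_2a_b)_+^2$, so that $\phi_0(y)\ll\min(y^2,y^6a_b^{-4})$. We have $\EE(S_{\bs}^*)^2\ll1$, and Rosenthal's inequality gives $\EE(S_{\bs}^*)^6\ll1+\mu_{\bs}^{-2}$. Therefore
\[
\EE\phi_0(S_{\bs}^*)\ll a_b^{-4}+\min\{1,(a_b^2\mu_{\bs})^{-2}\}.
\]
Since $nb^d\geq(\log n)^{-2}$, Lemma~\ref{lem:kernel}(c) gives $|\{\bs\in J:\mu_{\bs}\leq y\}|\ll yL_n/(nb^d)$ for $0<y\ll a_b^2$. Summing over dyadic values of $a_b^2\mu_{\bs}$ yields
\[
\sum_{\bs\in J}\EE\phi_0(S_{\bs}^*)\ll\frac{L_n}{nb^da_b^2}.
\]
Apply \eqref{eq:layer} with $\e=0$ to each dyadic layer of $J$. Removing the stars then changes this sum by at most $n^{1-2\chi+\oo(1)}=\oo(1)$. By Markov's inequality,
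\[
\PP\Big(\max_J|S_{\bs}|>2c_2a_b\Big)\ll\frac{L_n}{nb^da_b^4}+\oo(1)\ll\Lambda_n^{-1}+\oo(1)\to0.
\]

\emph{The region $c_0\log n\leq\mu_{\bs}\leq n^{c_1}$.} Take an $n^{-2c_1}$-net, and let $J$ consist of its points with $(c_0/2)\log n\leq\mu_{\bs}\leq2n^{c_1}$. Then $|J|\leq n^{(2d+1)c_1+\oo(1)}$. On $J$, \eqref{eq:bernstein} gives $\EE\phi\{T_n^*(\bs)\}\ll n^{-c\sqrt{c_0}}$, where $c$ does not depend on $c_1$. The errors \eqref{eq:layer} add up to at most $n^{1-2\chi+\OO(c_1)}$. For small $c_1$, we conclude that $\sum_J\EE\phi\{T_n(\bs)\}\to0$. By Markov's inequality and Lemma~\ref{lem:grid}, $|T_n|\leq a_b-1$ on this region with probability tending to one.

\emph{The region $\mu_{\bs}\geq n^{c_1}$.} The supremum here is $M_n(1-c_1)$, which satisfies \eqref{eq:G} by Theorem~\ref{thm:gumbel}(ii). The other two regions do not affect the limit. \qed

\subsection{Proof of Theorem~\ref{thm:band}}

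By Lemma~\ref{lem:kernel}(d) and the condition on $\beta$, uniformly on $\Sd$,
\begin{equation}\label{eq:bias}
|\EE\fh-f|\ll n^{-c}(nV)^{-1/2}\ll n^{-c}(A_b/n)^{1/2}.
\end{equation}

\noindent\emph{Proof of (a).}
On $\{v\geq n^{-\theta}\}$ we have $nv\geq n^c$. Theorem~\ref{thm:gumbel} and \eqref{eq:bias} then give $\fh/f=1+\OO_{\PP}(n^{-c})$ uniformly on that set. So the supremum of $|\fh-f|/(A_b\fh/n)^{1/2}$ there is $M_n(\theta)+\OO_{\PP}(n^{-c})$, which proves the first claim.

In the example of Theorem~\ref{thm:sharp}(a), $\EE\fh=f$, and $u_b^2(z)A_b/n\to0$ uniformly on $U_k$. Coverage on $U_k$ would force $\fh\leq2f$ there, and hence $\sup_{U_k}|T_n|\leq\sqrt2\,u_b(z)$. We showed that the probability of this event tends to zero.

\medskip\noindent\emph{Proof of (b).}
Choose $\theta_1,\theta_2$ with $d\beta/2<\theta_1<1-2\omega<\theta_2<\theta_\star$. On $\{v\geq n^{-\theta_1}\}$, the added term is $\OO\{n^{-c}(A_b/n)^{1/2}\}$. By the proof of (a), the upper limit of the coverage is at most $\exp(-e^{-z})$.

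For the lower limit, apply (a) with $\theta=\theta_2$. It remains to show that, with probability tending to one, the added term alone covers the error on $\{v<n^{-\theta_2}\}$. Use \eqref{eq:transfer} with $w=2n^{-\theta_2}$, $J=G\cap\{v\leq w\}$ and $g_{\bs}=\{v(\bs)/w\}^{1/2}\zeta_{\bs}$. Each $S_{\bs}^*$ has bounded variance and summands of size $\OO\{(nw)^{-1/2}\}$. Bernstein's inequality and a union bound give $\PP(\|\bS^*\|_\infty>\log n)\to0$.

By \eqref{eq:transfer} and Lemma~\ref{lem:grid}, with probability tending to one, $(v/w)^{1/2}|T_n|\ll\log n$ on $\{v<n^{-\theta_2}\}$. Together with \eqref{eq:bias} and $A_b\asymp1/v$, this gives on that set
\[
|\fh-f|\ll(nw)^{1/2}(\log n)A_b/n=\oo(n^{\omega-1}A_b),
\]
because $(1-\theta_2)/2<\omega$. \qed

\section{Technical lemmas}\label{sec:lemmas}

The first lemma describes the kernel and counts the cells of a given volume.

\begin{lemma}\label{lem:kernel}
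The following hold uniformly in $b\in(0,1)$ and $\bs,\bx\in\Sd$.
\begin{enumerate}[label={\rm(\alph*)}]\setlength\itemsep{0em}
\item $\kappa_{\bs,b}(\bs)\asymp A_b(\bs)\asymp1/v(\bs)$, and $Y_{\bs}(\bx)\leq e^{-\rho^2(\bs,\bx)/b}\leq\bar Y_{\bs}(\bx)$.
\item $v(\bx)\leq\{1+\rho(\bs,\bx)/\sqrt b\}^{d+1}v(\bs)$, and $\|\bar Y_{\bs}\|_1\ll v(\bs)$.
\item If $G$ is an $\eta$-net with $\eta\leq1$, then $\sum_{\bs\in G}\bar Y_{\bs}(\bx)\ll\eta^{-d}$ and, for all $w>0$,
\[
|\{\bs\in G:v(\bs)\leq w\}|\ll\eta^{-d}\,wb^{-d}\log^{d-1}(e+wb^{-d}).
\]
\item $\int\kappa_{\bs,b}f-f(\bs)$ is $\OO(b^{1/2})$ under \ref{A4}, and $\OO(b)$ under \ref{A1}.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Stirling's formula, in the form $\Gamma(a+1)\asymp(a+1)^{1/2}a^ae^{-a}$ for $a\geq0$, gives the order of $\kappa_{\bs,b}(\bs)$. The order of $A_b(\bs)=\kappa_{\bs,b}^2(\bs)/\kappa_{\bs,b/2}(\bs)$ follows. By the weighted inequality between geometric and arithmetic means,
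\[
Y_{\bs}(\bx)^{b/2}=\prod_{i:s_i>0}(x_i/s_i)^{s_i/2}\leq\sum_{i=0}^d\sqrt{s_ix_i}=1-\rho^2(\bs,\bx)/2\leq e^{-\rho^2(\bs,\bx)/2}.
\]

(b) The first claim follows from $\sqrt{x_i+b}\leq\sqrt{s_i+b}+\rho(\bs,\bx)$. For the second, assume by symmetry that $s_0$ is the largest coordinate. If $\rho(\bs,\bx)\leq r\sqrt b$ with $r\geq1$, then $|x_i-s_i|\leq3r^2\{b(s_i+b)\}^{1/2}$. This ball therefore has volume $\OO\{r^{2d}v(\bs)\}$. Now sum over the shells $r-1\leq\rho/\sqrt b<r$, $r\in\N$.

(c) By symmetry, it is enough to consider the part of $\Sd$ where $s_0$ is largest. There the map $\bs\mapsto\by=(\sqrt{s_i/b})_{1\leq i\leq d}$ is bi-Lipschitz for the metric $\rho/\sqrt b$, and $v(\bs)\asymp b^d\prod_i(1+y_i)$. Each unit cube contains the images of $\OO(\eta^{-d})$ net points. Summing over shells gives the first bound. The second holds because $\OO\{R\log^{d-1}(e+R)\}$ points $\bb{k}\in\N^d$ satisfy $\prod_ik_i\leq R$.

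(d) The formulas for Dirichlet moments give $\int(\bx-\bs)\kappa_{\bs,b}(\bx)\rd\bx=\OO(b)$ and $\int\|\bx-\bs\|_2^2\kappa_{\bs,b}(\bx)\rd\bx=\OO(b)$. Apply the Cauchy--Schwarz inequality under \ref{A4}, and Taylor's formula under \ref{A1}.
\end{proof}

The next three lemmas compare the mixing sample with the iid sample. They assume \ref{A2}--\ref{A4}. By H\"older's inequality, for $H\geq0$ and $l\neq t$,
\begin{equation}\label{eq:holder}
\EE H(\bX_l,\bX_t)+\EE H(\bX_l,\bX_t^*)\ll\|H\|_q.
\end{equation}
For $0\leq l<t\leq n$, put
\[
\bW_{l,t}=\sum_{r=1}^lg(\bX_r)+\sum_{r=t+1}^ng(\bX_r^*)-n\EE g(\bX_1).
\]

\begin{lemma}\label{lem:tele}
{\rm(a)} For a continuous $\Phi:\R^J\to\R$,
\[
\EE\Phi(\bS)-\EE\Phi(\bS^*)=\sum_{1\leq l<t\leq n}D_{l,t},\qquad D_{l,t}=\EE\{\Delta_{l,t}(\bX_t)-\Delta_{l,t}(\bX_t^*)\},
\]
where, with $\bW=\bW_{l-1,t}$,
\[
\Delta_{l,t}(\bx)=\Phi\{\bW+g(\bX_l)+g(\bx)\}-\Phi\{\bW+g(\bx)\}-\Phi\{\bW+g(\bX_l)\}+\Phi(\bW).
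\]
{\rm(b)} Let $(P_j)$ be a finite family of functions of $(\bX_r)_{r\leq l}$ and $(\bX_r^*)_{r>t}$. Let $(Q_j)$ be functions of $(\bX_r)_{r\geq l+k}$ and $\bX_t^*$. If $\sum_j|P_j|\leq a$ and $\sum_j|Q_j|\leq a'$, then $\sum_j|\Cov(P_j,Q_j)|\leq4aa'\alpha(k)$.
\end{lemma}

\begin{proof}
(a) Let $E_{l,t}=\EE[\Phi\{\bW_{l,t}+g(\bX_t)\}-\Phi\{\bW_{l,t}+g(\bX_t^*)\}]$. Replacing the observations one at a time gives $\EE\Phi(\bS)-\EE\Phi(\bS^*)=\sum_tE_{t-1,t}$. By independence $E_{0,t}=0$, and $E_{l,t}-E_{l-1,t}=D_{l,t}$.

(b) Integrating out the starred variables changes no covariance, so we may assume they are absent. After changing signs, we may also assume that all the covariances are nonnegative. Their sum is the average of $\Cov(\sum_j\sigma_jP_j,\sum_j\sigma_jQ_j)$ over all choices of signs $\sigma_j=\pm1$. Each such covariance is at most $4aa'\alpha(k)$, by Billingsley's inequality for bounded variables \citep[Corollary~1.1]{Bosq1998}.
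\end{proof}

The following comparison does not require a large effective sample size. It is the source of the exponent $\gamma_\star$.

\begin{lemma}\label{lem:sum}
Let $g_j\geq0$ and $\sum_jg_j\leq K$. If $\phi:\R\to\R$ has an $L$-Lipschitz derivative, then
\[
\sum_{j\in J}|\EE\phi(S_j)-\EE\phi(S_j^*)|\ll LnK^2(1+\log|J|)\Big(K^{-2}\sum_{j\in J}\|g_j\|_1^2\Big)^\chi.
\]
\end{lemma}

\begin{proof}
By scaling, assume that $K=L=1$, and put $\tau=\sum_j\|g_j\|_1^2\leq1$. Apply Lemma~\ref{lem:tele}(a) to each coordinate $j$. With $W_j$ the $j$th coordinate of $\bW_{l-1,t}$,
\[
\Delta_{l,t}^{(j)}(\bx)=\int_0^1P_j(y)\ind_{\{g_j(\bx)>y\}}\rd y,\qquad P_j(y)=\phi'\{W_j+g_j(\bX_l)+y\}-\phi'(W_j+y),
\]
and $|P_j(y)|\leq g_j(\bX_l)$. We bound $\sum_j|D_{l,t}^{(j)}|$ in two ways.

First, $H(\bx,\bx')=\sum_jg_j(\bx)g_j(\bx')$ lies in $[0,1]$ and has integral $\tau$. So \eqref{eq:holder} gives $\sum_j|D_{l,t}^{(j)}|\ll\|H\|_q\leq\tau^{1/q}$.

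Second, $\sum_j|P_j(y)|\leq1$ and $\sum_j\ind_{\{g_j>y\}}\leq\min(|J|,1/y)$. So Lemma~\ref{lem:tele}(b) gives
\[
\sum_j|D_{l,t}^{(j)}|\leq\int_0^1\sum_j\big|\Cov\{P_j(y),\ind_{\{g_j(\bX_t)>y\}}\}\big|\,\rd y\leq4(1+\log|J|)\,\alpha(t-l).
\]
The result follows from $\sum_{k\geq1}\min(\tau^{1/q},k^{-\nu})\ll\tau^\chi$.
\end{proof}

At larger volumes there are too many cells to add up their errors, and we compare a smooth version of the maximum instead.

\begin{lemma}\label{lem:max}
Let $F(\by)=\exp\{-\sum_{j\in J}e^{\lambda(y_j-u)}\}$, where $\lambda>0$ and $u\in\R$. In {\rm(a)} and {\rm(b)}, suppose that $\sum_j|g_j|\leq K$ and that $m\in\N$ satisfies $\lambda(m+1)K\leq1/4$.
\begin{enumerate}[label={\rm(\alph*)}]\setlength\itemsep{0em}
\item $|\EE F(\bS)-\EE F(\bS^*)|\ll n\lambda^2(m\max_j\|g_j\|_q^2+K^2m^{1-\nu})$.
\item If $\bb{N}$ is centered Gaussian with the covariance of $\bS^*$, then
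\[
|\EE F(\bS^*)-\EE F(\bb{N})|\ll\lambda^3\big(n\max_j\|g_j\|_3^3+n^{-1/2}\EE\|\bb{N}\|_\infty^3\big).
\]
\item For any centered Gaussian vectors $\bb{N}$ and $\bb{N}'$ in $\R^J$,
\[
|\EE F(\bb{N})-\EE F(\bb{N}')|\ll\lambda^2\max_{j,k}|\Cov(N_j,N_k)-\Cov(N_j',N_k')|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
At a point $\bb{w}$, write $z_j=e^{\lambda(w_j-u)}$ and $Z=\sum_jz_j$. Then
\[
\begin{aligned}
\partial_{jk}F&=\lambda^2e^{-Z}(z_jz_k-\ind_{\{j=k\}}z_j),\\
|\partial_{ijk}F|&\leq\lambda^3e^{-Z}(z_iz_jz_k+\ind_{\{i=j\}}z_iz_k+\ind_{\{i=k\}}z_iz_j+\ind_{\{j=k\}}z_iz_j+\ind_{\{i=j=k\}}z_i).
\end{aligned}
\]
A shift $\by$ with $\lambda\|\by\|_\infty\leq1$ multiplies each $z_j$ by a factor in $[1/e,e]$. Also, $(Z+Z^2+Z^3)e^{-Z/e}$ is bounded. So for $r\in\{2,3\}$ there are weights $\varpi_{\bb{j}}(\bb{w})\geq0$, $\bb{j}\in J^r$, such that
\begin{equation}\label{eq:weights}
\sum_{\bb{j}\in J^r}\varpi_{\bb{j}}(\bb{w})\ll1,\qquad|\partial_{\bb{j}}F(\bb{w}+\by)|\leq\lambda^r\varpi_{\bb{j}}(\bb{w})\quad\text{if }\lambda\|\by\|_\infty\leq1.
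\end{equation}

(a) Apply Lemma~\ref{lem:tele}(a) with $\Phi=F$. Suppose first that $t-l\leq m$, and let $\bW'=\bW_{(l-m)_+,t}$. The four arguments of $F$ in $\Delta_{l,t}(\bx)$ are within $(m+1)K$ of $\bW'$ in the supremum norm. By \eqref{eq:weights},
\[
|\Delta_{l,t}(\bx)|\leq\lambda^2\sum_{j,k}\varpi_{jk}(\bW')\,|g_j(\bX_l)g_k(\bx)|.
\]
Put $\bx=\bX_t$ or $\bx=\bX_t^*$ and take expectations. Each term is a product of expectations plus a covariance. Bound the products by \eqref{eq:holder} and the covariances by Lemma~\ref{lem:tele}(b). This gives
\begin{equation}\label{eq:short}
|D_{l,t}|\ll\lambda^2\big\{\max_j\|g_j\|_q^2+K^2\alpha(m)\big\}.
\end{equation}

For $t-l>m$, expand $F(\bb{w}+\by)=e^{-Z}\exp\{\sum_jz_j(1-e^{\lambda y_j})\}$ as $\sum_{r\geq0}\sum_{\bb{j}\in J^r}P_{\bb{j}}(\bb{w})Q_{\bb{j}}(\by)$, where
\[
P_{\bb{j}}(\bb{w})=\frac{e^{-Z}}{r!}\prod_{a=1}^rz_{j_a},\qquad Q_{\bb{j}}(\by)=\prod_{a=1}^r(1-e^{\lambda y_{j_a}}).
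\]
Then
\[
D_{l,t}=\sum_{r\geq1}\sum_{\bb{j}\in J^r}\Cov\big[P_{\bb{j}}(\bW_{l,t})-P_{\bb{j}}(\bW_{l-1,t}),\,Q_{\bb{j}}\{g(\bX_t)\}\big].
\]
We have $\sum_{\bb{j}\in J^r}|Q_{\bb{j}}\{g(\bx)\}|\leq(2\lambda K)^r$. The derivative of $P_{\bb{j}}$ in a direction $\by$ is at most $\lambda\|\by\|_\infty(r+Z)P_{\bb{j}}$ in absolute value, and
\[
\sum_{\bb{j}\in J^r}(r+Z)P_{\bb{j}}=(r+Z)e^{-Z}Z^r/r!\leq2r+1.
\]
Hence $\sum_{\bb{j}\in J^r}|P_{\bb{j}}(\bW_{l,t})-P_{\bb{j}}(\bW_{l-1,t})|\leq(2r+1)\lambda K$. These bounds also justify integrating the series term by term. By Lemma~\ref{lem:tele}(b),
\begin{equation}\label{eq:long}
|D_{l,t}|\leq4\alpha(t-l)\sum_{r\geq1}(2r+1)\lambda K(2\lambda K)^r\ll\lambda^2K^2\alpha(t-l).
\end{equation}
Summing \eqref{eq:short} and \eqref{eq:long} over $l<t$ proves (a).

(b) Replace the centered summands of $\bS^*$ one at a time by independent copies of $n^{-1/2}\bb{N}$. At each step, expand $F$ around the sum of the other terms, which is independent of the two terms being exchanged. The expectations agree up to second order. By \eqref{eq:weights} and H\"older's inequality, the two remainders are $\OO(\lambda^3\max_j\|g_j\|_3^3)$ and $\OO(\lambda^3n^{-3/2}\EE\|\bb{N}\|_\infty^3)$.

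(c) Take $\bb{N}$ and $\bb{N}'$ independent, and let $\bb{N}_y=\sqrt y\,\bb{N}+\sqrt{1-y}\,\bb{N}'$. Gaussian integration by parts gives
\[
\frac{\rd}{\rd y}\EE F(\bb{N}_y)=\frac12\sum_{j,k}\{\Cov(N_j,N_k)-\Cov(N'_j,N'_k)\}\,\EE\,\partial_{jk}F(\bb{N}_y).
\]
Integrate over $y\in(0,1)$ and use \eqref{eq:weights}.
\end{proof}

The next lemma reduces the supremum to a net that is only slightly finer than the kernel. It uses no assumption on the dependence. Write $\mathcal{L}(a)=\log\Gamma(a+1)$. We use the standard facts that $\mathcal{L}''(a)=\sum_{k\geq1}(a+k)^{-2}$ and that $0<\mathcal{L}'(a)-\log a<1/a$ for $a>0$.

\begin{lemma}\label{lem:grid}
Suppose that \ref{A4}--\ref{A6} hold. Let $\e>0$ and let $G$ be an $n^{-2\e}$-net. With probability tending to one, for all $\bs\in\Sd$,
\[
|T_n(\bs)|\leq(1+Cn^{-\e})\max\{|T_n(\bx)|:\bx\in G,\ 1/2\leq v(\bx)/v(\bs)\leq2\}+n^{-1}.
\]
\end{lemma}

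\begin{proof}
Let $\Pi(a,y)=y^ae^{-y}/\Gamma(a+1)$. Since $\Gamma(a+1)\geq a^ae^{-a}$, we have $\Pi\leq1$. Also $\kappa_{\bs,b}(\bx)=C_b\prod_{i=0}^d\Pi(s_i/b,x_i/b)$, with $C_b\asymp b^{-d-1/2}$. We first show that, for each fixed $k$,
\begin{equation}\label{eq:deriv}
|\partial_a^k\Pi(a,y)|\ll(1+a)^{-k/2}(1+|\log y|)^k,\qquad a\geq0,\ y>0.
\end{equation}
For $j\geq2$, $|\mathcal{L}^{(j)}(a)|\ll(1+a)^{-j/2}$. So Fa\`a di Bruno's formula gives
\[
|\partial_a^k\Pi|\ll\Pi\,\{|\log y-\mathcal{L}'(a)|+(1+a)^{-1/2}\}^k.
\]
This proves \eqref{eq:deriv} for $a\leq1$. For $a>1$, put $w=\log(y/a)$. Then $|\log y-\mathcal{L}'(a)|\leq|w|+1/a$, and
\[
\Pi\leq e^{-a(e^w-1-w)}\leq e^{-c\min(aw^2,\sqrt a|w|)}.
\]
Hence $\Pi\,(1+\sqrt a|w|)^k$ is bounded, and \eqref{eq:deriv} follows.

Work on the event that all $d+1$ coordinates of all $n$ observations are at least $n^{-2}$. Its probability is $1-\OO(n^{-1})$. Fix $\bs$, and assume by symmetry that $s_0$ is its largest coordinate. Put
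\[
\ell_i=n^{-\e}\{b(s_i+b)\}^{1/2},\qquad o_i=(s_i-\ell_i/2)_+,\qquad Q=\prod_{i=1}^d[o_i,o_i+\ell_i]\subset\Sd.
\]
For $\bx\in Q$ and $0\leq i\leq d$, we have $x_i+b=(s_i+b)\{1+\OO(n^{-\e})\}$. The function $\mathcal{L}(2a)-2\mathcal{L}(a)-2a\log2$ has derivative $\OO\{1/(1+a)\}$. It follows that $v$, $A_b$ and $f$ are constant on $Q$ up to factors $1+\OO(n^{-\e})$.

Identify $Q$ affinely with $[0,1]^d$. By \eqref{eq:deriv}, the derivatives of order $k$ of $\fh$ and of $\EE\fh$ in the new coordinates are $\OO(b^{-d-1}n^{-k\e}\log^kn)$. For a large fixed $k$, Taylor's formula therefore gives a polynomial $P$ of degree less than $k$ such that
\[
\bigg|\frac{\fh-\EE\fh}{\{A_b(\bs)f(\bs)/n\}^{1/2}}-P\bigg|\leq n^{-2}\qquad\text{on }Q.
\]

If $\bx\in Q$ and $\rho(\bx,\bx')\leq n^{-2\e}\sqrt b$, then $|x_i-x_i'|\ll n^{-\e}\ell_i$. So $\bs$, and each point of $Q'=[1/4,3/4]^d$, is within $\OO(n^{-\e})$ of $G\cap Q$ in the new coordinates. Norms on the space of polynomials of degree less than $k$ are equivalent. Hence
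\[
\sup_Q\|\nabla P\|_2\ll\sup_{Q'}|P|\leq\max_{G\cap Q}|P|+Cn^{-\e}\sup_Q\|\nabla P\|_2.
\]
Thus $\sup_Q\|\nabla P\|_2\ll\max_{G\cap Q}|P|$, and $|P(\bs)|\leq(1+Cn^{-\e})\max_{G\cap Q}|P|$. The lemma follows.
\end{proof}

The last two lemmas identify the Gaussian limit in the core.

\begin{lemma}\label{lem:cov}
Suppose that \ref{A4}--\ref{A5} hold and $b\to0$. Uniformly over $\bs,\bs'$ whose $d+1$ coordinates are all at least $b^{1/2}$,
\[
\Cov\{T_n^*(\bs),T_n^*(\bs')\}=e^{-\rho^2(\bs,\bs')/b}+\OO(b^{1/5}).
\]
\end{lemma}

\begin{proof}
Write $\rho=\rho(\bs,\bs')$ and $\bar{\bs}=(\bs+\bs')/2$. Then $\kappa_{\bs,b}\kappa_{\bs',b}=r\{A_b(\bs)A_b(\bs')\}^{1/2}\kappa_{\bar{\bs},b/2}$, where
\[
-\log r=\frac12\sum_{i=0}^d\Big\{\mathcal{L}\Big(\frac{2s_i}b\Big)+\mathcal{L}\Big(\frac{2s_i'}b\Big)-2\mathcal{L}\Big(\frac{s_i+s_i'}b\Big)\Big\}=\sum_{i=0}^d\frac{(s_i-s_i')^2}{4b\tilde s_i}.
\]
Here $\min(s_i,s_i')\leq\tilde s_i\leq\max(s_i,s_i')+b/2$, because $1/(a+1)\leq\mathcal{L}''(a)\leq1/a$.

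Comparing with $\rho^2=\sum_i(s_i-s_i')^2/(\sqrt{s_i}+\sqrt{s_i'})^2$ gives $r\leq e^{-\rho^2/(6b)}$. If $\rho\leq\sqrt b\log(1/b)$, the same comparison gives $-\log r=(\rho^2/b)[1+\OO\{b^{1/4}\log(1/b)\}]$. In all cases, $r=e^{-\rho^2/b}+\OO(b^{1/5})$ and $r\rho\ll b^{1/2}$. By Lemma~\ref{lem:kernel}, the covariance equals
\[
r\,\frac{f(\bar{\bs})+\OO(b^{1/2})}{\{f(\bs)f(\bs')\}^{1/2}}+\OO(b^{d/2})=r\{1+\OO(\rho)\}+\OO(b^{1/2}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:QP}
Let $\xi$ be the smooth centered Gaussian field on $\R^{d+1}$ with covariance $e^{-\|\by-\by'\|_2^2}$. For each $z\in\R$, as $b\to0$,
\[
\PP\Big\{\sup_{\|\by\|_2=b^{-1/2}}|\xi(\by)|\leq u_b(z)\Big\}\to\exp(-2^{d+1}e^{-z}).
\]
\end{lemma}

\begin{proof}
We use the main theorem of \citet{QP2018}, which is Theorem~2.1 in the arXiv version. The field has local index $2$, identity local matrix and Pickands constant $\pi^{-d/2}$. Let $\mathcal{M}$ be a compact $d$-dimensional manifold of positive reach, and let $a=\{2d\log(1/h)\}^{1/2}$. For this field the theorem states that, as $h\to0$,
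\[
\PP\bigg[\sup_{h^{-1}\mathcal{M}}|\xi|\leq a+\frac{y+\log\{a^{d-1}(2\pi)^{-1/2}\pi^{-d/2}\operatorname{vol}(\mathcal{M})\}}{a}\bigg]\to\exp(-2e^{-y}).
\]
Take for $\mathcal{M}$ the unit sphere, whose $d$-dimensional volume is $2\pi^{(d+1)/2}/\Gamma\{(d+1)/2\}$, and put $h=\sqrt b$ and $y=z-d\log2$.
\end{proof}

\end{document}
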